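# Sobol indices in a linear functional model with sparsely observed inputs: the price of an unknown input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of Sobol indices in a functional linear model when each of the $n$ input curves is measured, with noise, at only $m$ independent uniform times. We assume that the slopes are bounded in $\mathbb L^2([0,1])$, that the covariance operators decay at a given polynomial rate $\delta>1$ along the cosine basis, and that some fourth moment conditions hold. We determine the minimax risk up to constants. The rate $n^{-1/2}$ is attainable if and only if $m\gtrsim n^{1/(4\delta)}$, whether or not the input distribution is known. Below this threshold, the rate is $(nm)^{-2\delta/(4\delta+1)}$ if the distribution is known. If it is unknown and $m\ge2$, the rate is
$$(nm^2)^{-\delta/(2\delta+1)}\big(1+\log(n^{1/(4\delta)}/m)\big)^{-2}.$$
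When $m/n^{1/(4\delta)}\to\infty$, we construct an asymptotically normal estimator that does not use the input distribution and has the nonparametric efficient covariance of fully observed data.

**Keywords** Sensitivity analysis, sparse functional data, minimax rates, quadratic functionals, higher order U-statistics.

## Introduction

The inputs of a physical or numerical system are often curves, such as a load history or a temperature profile. Sobol indices [15] rank the inputs by the share of the output variance that each one explains. Fort, Klein, Lagnoux and Laurent [9] considered this question in the model
$$Y=\mu+\sum_{k=1}^p\langle\beta^k,X^k\rangle+\varepsilon,\tag{1}$$
with independent centered processes $X^k$ and an independent centered noise. They proved that one i.i.d. sample gives all first order indices at the rate $n^{-1/2}$, with no smoothness of the slopes, when the Karhunen-Loève eigenvalues are $O(l^{-\delta})$ for some $\delta>1$.

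Their estimator needs the entire curves. It also needs the input distribution, which they point out as a drawback. When the sample comes from measurements, usually neither is available: one has a few noisy values of each curve, and the covariance must be learned from these same values.

Regression on such data goes back to Yao, Müller and Wang [21], who also proposed a coefficient of determination. Thresholds in the number of points per curve are known for the mean function [5], and for slope estimation and prediction; see [22] and the recent works [16, 20]. The explained variance has been studied for fully observed high dimensional vectors [11, 18]. To our knowledge, its minimax rate for discretely observed curves has not been determined, with or without knowledge of the covariance.

We find both rates, under assumptions (A1)–(A3) below and for $m$ noisy measurements per curve at uniform random times. With
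$$Q=\max\{1,\ n^{1/(4\delta)}/m\},$$
the minimax root mean squared errors have the following orders.

| Input distribution | General case | $\delta=2$, $m\ge2$ fixed |
|---|---|---|
| known | $n^{-1/2}Q^{2\delta/(4\delta+1)}$ | $n^{-4/9}$ |
| unknown, $m\ge2$ | $n^{-1/2}Q^{2\delta/(2\delta+1)}(1+\log Q)^{-2}$ | $n^{-2/5}(\log n)^{-2}$ |

For inputs of Brownian regularity ($\delta=2$), about $n^{1/8}$ noisy points per curve thus replace both the complete curves and the knowledge of their law. With fewer points, not knowing the law changes the exponent.

The second row is the main result. Its proof builds on the polynomial expansion of an inverse covariance by Kong and Valiant [11], on the higher order U-statistics and frequency truncations of Robins et al. [14], and on the use of polynomial approximation and moment matching for nonsmooth functionals [4, 12]. Two further devices give the exact logarithmic factor. We bound the variance of a U-statistic of growing order by a complex Gaussian perturbation of its argument, which avoids a factorial loss. For the lower bound, we choose a prior on low rank covariances whose posterior is a truncated Gaussian law.

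Section 1 gives the assumptions. Section 2 establishes the two minimax rates. Section 3 treats several inputs, proves a central limit theorem and compares it with that of [9].

## 1 Setting and notations

Let $\mathbb H=\mathbb L^2([0,1])$, and let $P_N$ be the orthogonal projection on the span of $\cos(j\pi t)$, $0\le j<N$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert-Schmidt norm. We write $|h|_A^2=\langle h,Ah\rangle$.

In model (1), $\mathbb E(Y|X^k)=\mu+\langle\beta^k,X^k\rangle$. We therefore begin with one pair $(X,Y)$, where $X$ is a centered measurable process with covariance operator $\Gamma$. Fix $\delta>1$ and $L\ge3$. Let $\mathcal P$ be the set of laws of $(X,Y)$ such that:

- **(A1)** $\mathbb E(Y|X)=\mu+\langle\beta,X\rangle$ with $\|\beta\|\le L$; moreover $\mathbb EY^4\le L$ and $\operatorname{Var}Y\ge1/L$.
- **(A2)** $\sup_t\mathbb EX(t)^4\le L$, and $\operatorname{Var}\langle X,AX\rangle\le L\|\Gamma^{1/2}A\Gamma^{1/2}\|_2^2$ for every finite rank operator $A$.
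- **(A3)** $\|(I-P_N)\Gamma(I-P_N)\|\le LN^{-\delta}$ for every $N\ge1$.

The Sobol index is $S=V/\operatorname{Var}Y$, where $V=|\beta|_\Gamma^2$. We put $g=\mathbb E(YX)=\Gamma\beta$ and denote the eigenpairs of $\Gamma$ by $(\lambda_l,\varphi_l)$. Assumption (A3) implies $\lambda_{N+1}\le LN^{-\delta}$, the decay assumed in [9].

**Example 1.1.** The second part of (A2) holds for Gaussian processes. For $L$ large enough, it holds whenever the normalized Karhunen-Loève scores are independent with bounded fourth moments.

Fractional Brownian motion with Hurst exponent $H$ satisfies (A3) with $\delta=2H+1$ and some $L$. Indeed, if $P_Nh=0$, then $|h|_\Gamma^2=c_H\int|\hat h(x)|^2|x|^{-2H-1}dx$. On $|x|>N$ we use Plancherel's formula. On $|x|\le N$, integrating the cosine series of $h$ term by term gives $|\hat h(x)|\le C|x|N^{-3/2}\|h\|$.

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$. We observe
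$$O_i=\big(Y_i,(T_{ij},W_{ij})_{j\le m}\big),\qquad W_{ij}=X_i(T_{ij})+\zeta_{ij}.\tag{2}$$
The times $T_{ij}$ are uniform on $[0,1]$ and the errors $\zeta_{ij}$ are standard normal. They are independent of each other and of the sample. Our upper bounds use only that the errors are centered with variance at most one.

The minimax risk is
$$\mathcal R(n,m)=\inf_{\hat S}\sup_{\mathcal P}\big(\mathbb E(\hat S-S)^2\big)^{1/2}.$$
For a known input distribution, we restrict $\mathcal P$ to the laws with a given marginal for $X$. We denote by $\mathcal R_0(n,m)$ the supremum of the resulting minimax risk over this marginal.

Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $(\delta,L)$, and $n$ exceeds a constant depending only on $(\delta,L)$.

It suffices to estimate $V$. Given $\hat V$ and the empirical variance $\hat\sigma^2$ of the $Y_i$, let $\hat S$ be the point of $[0,1]$ closest to $\hat V/\max(\hat\sigma^2,1/(2L))$. Then
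$$|\hat S-S|\le\min\big\{1,\ 2L|\hat V-V|+2L|\hat\sigma^2-\operatorname{Var}Y|\big\},\tag{3}$$
and $\mathbb E(\hat\sigma^2-\operatorname{Var}Y)^2\le C/n$.

For $m\ge2$, take two disjoint groups of $\lfloor m/2\rfloor$ measurements on a curve. Let $z(h)$ and $z'(h)$ be the averages of $W_jh(T_j)$ over these groups. For $m=1$, only $z$ is defined, from the single measurement. On finite dimensional subspaces we identify these linear forms with vectors. Finally, put
$$\Sigma=\Gamma+m^{-1}I.$$

**Lemma 1.** *We have $\mathbb E[Yz(h)]=\langle g,h\rangle$ and $\mathbb E[z(h)z'(h')]=\langle h,\Gamma h'\rangle$. Moreover,*
$$\mathbb E[Y^2z(h)^2]\le C|h|_\Sigma^2,\qquad\mathbb E[z(h)^2z'(h')^2]\le C|h|_\Sigma^2|h'|_\Sigma^2,$$
*and $\operatorname{Var}\langle z,Az'\rangle\le C\|\Sigma^{1/2}A\Sigma^{1/2}\|_2^2$ for every finite rank $A$.*

*Proof.* Write $z(h)=\langle h,X\rangle+\nu(h)$, and define $\nu'$ likewise. Given $(X,Y)$, the forms $\nu,\nu'$ are independent and centered, and
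$$\mathbb E[\nu(h)^2|X,Y]\le\frac3m\int h^2(1+X^2).\tag{4}$$
This gives the expectations. By (A2), $\mathbb E\langle h,X\rangle^4\le C|h|_\Gamma^4$, so $\mathbb E[z(h)^2|X,Y]$ has $\mathbb L^2$ norm at most $C|h|_\Sigma^2$. The two moment bounds follow from the Cauchy-Schwarz inequality.

Now expand $\langle z,Az'\rangle$ into four terms. The term $\langle X,AX\rangle$ is controlled by (A2). By (4) and Cauchy-Schwarz, the mixed terms have second moments at most $Cm^{-1}\|A\Gamma^{1/2}\|_2^2$ and $Cm^{-1}\|\Gamma^{1/2}A\|_2^2$. The last term has second moment at most
$$9m^{-2}\iint A(s,t)^2\,\mathbb E[(1+X(s)^2)(1+X(t)^2)]\,ds\,dt\le Cm^{-2}\|A\|_2^2.$$
These four bounds are, up to constants, the four terms of $\operatorname{tr}(\Sigma A\Sigma A^*)$. ∎

We shall use a standard Gaussian identity. Let $\mathcal L_\Delta$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $\gamma=\mathcal N(0,I)$. For symmetric matrices $\Delta,\Delta'$ of norm less than one,
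$$\int\mathcal L_\Delta\mathcal L_{\Delta'}\,d\gamma=\det(I-\Delta\Delta')^{-1/2}.\tag{5}$$

## 2 Simple functional linear regression model

### 2.1 Known input distribution

**Theorem 2.** *Uniformly in $m\ge1$,*
$$\mathcal R_0(n,m)\asymp n^{-1/2}Q^{2\delta/(4\delta+1)}=\max\{n^{-1/2},(nm)^{-2\delta/(4\delta+1)}\}.$$
*The lower bound holds for each Gaussian input law satisfying (A2), (A3) and $\lambda_l\ge c_0l^{-\delta}$ for all $l$, with constants that also depend on $c_0>0$.*

**Comments:**

1. The estimator is that of [9], with $z(\varphi_l)$ in place of $\langle X,\varphi_l\rangle$ and a different cutoff.
2. The exponent is the one suggested by quadratic functionals in inverse problems with a known operator [3].

*Proof.* **a) Upper bound.** Let $\tau$ be the announced rate and $N=\#\{l:\lambda_l>\tau\}\le C\tau^{-1/\delta}$. Put
$$\xi_i=\big(\lambda_l^{-1/2}Y_iz_i(\varphi_l)\big)_{l\le N},\qquad\hat V=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle.$$
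The mean of $\xi_i$ is $(\lambda_l^{1/2}\langle\beta,\varphi_l\rangle)_l$, so the bias is at most $L^2\tau$. By Lemma 1, the covariance of $\xi_i$ is at most $C\operatorname{diag}(1+1/(m\lambda_l))$. Hoeffding's decomposition gives
$$\operatorname{Var}\hat V\le\frac Cn\Big(V+\frac{L^2}m\Big)+\frac{CN}{n^2}\Big(1+\frac1{m\tau}\Big)^2\le C\tau^2.$$

**b) Lower bound.** Gaussian laws as in the statement exist: take eigenvalues $c_0l^{-\delta}$ on the cosine basis, with $c_0$ small. Let $Y=\langle\beta,X\rangle+\varepsilon$ with an independent $\varepsilon\sim\mathcal N(0,1-V)$, so that $S=V$. The regular one parameter family $\beta=b\varphi_1$ gives the bound $cn^{-1/2}$, even if the curves are fully observed.

Next let $N=\lceil(nm)^{2/(4\delta+1)}\rceil$ and $\Lambda=\eta N^{-\delta}$, with $\eta$ small. Then $nm\Lambda^2\le\eta^2\sqrt N$. We compare $\beta=0$ with the uniform mixture of
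$$\beta_\sigma=\Gamma^{-1}g_\sigma,\qquad g_\sigma=\Lambda N^{-1/2}\sum_{l\le N}\sigma_l\varphi_l,\qquad\sigma\in\{-1,1\}^N.$$
Here $\|\beta_\sigma\|\le\eta/c_0$, and $V\asymp\eta^2N^{-\delta}$ does not depend on $\sigma$.

Given the times $T$ of one curve, $W$ has covariance $C_T\ge I$. Put $a_\sigma=C_T^{-1/2}(g_\sigma(T_j))_{j\le m}$. Then $\|a_\sigma\|^2\le V$, because $W$ explains no more of $Y$ than $X$ does. By (5), the inner product of two likelihood ratios for one curve is
$$\mathbb E_T(1-\langle a_\sigma,a_{\sigma'}\rangle)^{-1}\le1+\sigma^\top K\sigma'+2Vm\Lambda^2,$$
where $K$ is the matrix of the bilinear form $\mathbb E_T\langle a_\sigma,a_{\sigma'}\rangle$. It satisfies $0\le K\le(m\Lambda^2/N)I$. Hence
$$1+\chi^2\le e^{2nm\Lambda^2V}\,\mathbb Ee^{n\sigma^\top K\sigma'}\le\exp\Big(2nm\Lambda^2V+\frac{n^2m^2\Lambda^4}{2N}\Big)\le e^{C\eta^4}.$$
Le Cam's two point inequality gives the bound $cN^{-\delta}$. ∎

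### 2.2 Unknown input distribution

**Theorem 3.** *Uniformly in $m\ge2$,*
$$\mathcal R(n,m)\asymp\frac1{\sqrt n}\,\frac{Q^{2\delta/(2\delta+1)}}{(1+\log Q)^2}.$$

**Comments:**

1. Each of $\sqrt n\,\mathcal R$ and $\sqrt n\,\mathcal R_0$ is bounded exactly when $Q$ is bounded. Their ratio tends to infinity with $Q$.
2. The upper bound is proved in Section 2.3. We estimate ridge regularizations of $V$ at the rate $n^{-1/2}$ and extrapolate to zero penalty. Extrapolation of order $d$ divides the bias by $d^2$ and multiplies the noise by $C^d$, which leads to $d\asymp1+\log Q$.
3. The lower bound is proved in Section 2.4. It uses only Gaussian laws with $\operatorname{Var}Y=1$.

### 2.3 Estimation by U-statistics of growing order

The estimator depends on an integer $M$ and a level $\tau\in(0,1]$. Put $\kappa=1+1/(m\tau)$. Throughout this subsection we assume that
$$M\ge n^{1/(2\delta+1)},\qquad M^{-\delta}\le\eta\tau,\qquad\kappa\sqrt{M/n}\le\eta,\tag{6}$$
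where $\eta=\eta(\delta,L)$ is small enough. We set $\omega=\tau+1/m+\kappa\sqrt{M/n}\le3$.

We first need a covariance estimate with no logarithmic loss. We use the median of means argument based on VC dimension, as in [6].

**Lemma 4.** *From the first half of the sample, one can construct an operator $\tilde\Gamma\ge0$ on $P_M\mathbb H$ and a vector $\tilde\beta\in P_M\mathbb H$ with $\|\tilde\beta\|\le L$, with the following properties. On an event $\mathcal A$ of probability at least $1-e^{-M}$, determined by this half,*
$$|\langle h,(\tilde\Gamma-\Gamma)h\rangle|\le C\sqrt{M/n}\,|h|_\Sigma^2\quad\text{for all }h\in P_M\mathbb H.\tag{7}$$
*Moreover, $V_0=|\beta-\tilde\beta|_\Gamma^2$ satisfies $\mathbb E[(\kappa V_0)^2\mathbf 1_{\mathcal A}]\le C\omega^2$.*

*Proof.* Form $K=C_0M$ blocks of equal size. Let $q_b(h)$ be the average of $z(h)z'(h)$ in block $b$. By Lemma 1 and Chebyshev's inequality, for a suitable $r=C\sqrt{K/n}$ each event
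$$|q_b(h)-|h|_\Gamma^2|>r|h|_\Sigma^2$$
has probability at most $1/8$.

This event is determined by the signs of two quadratic polynomials in $h\in\mathbb R^M$. By Warren's bound [19], the $K$ blocks produce at most $(C'K/M)^M$ patterns of such events as $h$ varies, with $C'$ absolute. By the Vapnik-Chervonenkis inequality [7, Theorem 12.5], the probability that the event occurs in more than $3K/8$ blocks for some $h$ is at most $8(C'K/M)^Me^{-K/512}$. For a large absolute constant $C_0$, this is at most $e^{-M}$. Let $\mathcal A$ be the complementary event.

Let $q(h)$ be a median of the $q_b(h)$. Define $\tilde\Gamma$ as the nonnegative operator of least Hilbert-Schmidt norm such that
$$|q(h)-|h|_{\tilde\Gamma}^2|\le r\big(|h|_{\tilde\Gamma}^2+\|h\|^2/m\big)\quad\text{for all }h\in P_M\mathbb H,$$
or as $0$ if there is none. On $\mathcal A$, the operator $P_M\Gamma P_M$ satisfies these constraints. Since $r\le1/2$, we get $|\langle h,(\tilde\Gamma-\Gamma)h\rangle|\le4r|h|_\Sigma^2$, which is (7).

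Let $\tilde g$ be the empirical mean of $YP_Mz$. Then $\mathbb E\|\tilde g-P_Mg\|^2\le CM/n$. Let $\tilde\beta$ minimize $|h|_{\tilde\Gamma}^2-2\langle h,\tilde g\rangle$ over $h\in P_M\mathbb H$ with $\|h\|\le L$. The population version of this criterion is $|\beta-h|_\Gamma^2-V$. Comparing $\tilde\beta$ with $P_M\beta$, we obtain on $\mathcal A$
$$V_0\le C\big(M^{-\delta}+\sqrt{M/n}+\|\tilde g-P_Mg\|\big).$$
The last assertion follows because $\kappa\tau=\tau+1/m$. ∎

The next lemma rests on the Bargmann-Fock representation of symmetric tensors [1]. The U-statistic of a polynomial is obtained by averaging each of its multilinear forms over all tuples of distinct observations.

**Lemma 5.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. random vectors in a Euclidean space, with mean $\theta$ and covariance at most $\mathbf C$. Let $P$ be a polynomial of degree at most $N/2$ and $\hat P$ its U-statistic. Let $Z=N^{-1/2}(Z'+\mathrm iZ'')$, with $Z',Z''$ independent and of law $\mathcal N(0,\mathbf C)$. Then $\mathbb E\hat P=P(\theta)$ and*
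$$\operatorname{Var}\hat P\le\frac2N\,\mathbb E\|\mathbf C^{1/2}\nabla P(\theta+Z)\|^2.$$

*Proof.* Let $P^{(s)}$ be the symmetric tensor of derivatives of order $s$ at $\theta$. Put $a_s=\langle P^{(s)},\mathbf C^{\otimes s}P^{(s)}\rangle$ and $(N)_s=N!/(N-s)!$. Expanding around $\theta$ gives
$$\hat P=P(\theta)+\sum_{s\ge1}\frac1{s!\,(N)_s}\sum_{i_1,\dots,i_s\text{ distinct}}P^{(s)}(\xi_{i_1}-\theta,\dots,\xi_{i_s}-\theta).$$
Terms with different sets of indices are orthogonal. Since $(N)_s\ge(N/2)^s$,
$$\operatorname{Var}\hat P\le\sum_{s\ge1}\frac{a_s}{s!\,(N)_s}\le\sum_{s\ge1}\Big(\frac2N\Big)^s\frac{a_s}{s!}.$$
On the other hand, distinct monomials in independent standard complex Gaussian variables are orthogonal, and the monomial with exponents $\alpha$ has second moment $\alpha!$. Applying this to the Taylor expansion of $\nabla P$ gives
$$\frac2N\,\mathbb E\|\mathbf C^{1/2}\nabla P(\theta+Z)\|^2=\sum_{s\ge1}\Big(\frac2N\Big)^s\frac{a_s}{(s-1)!}.\qquad∎$$

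We now define regularized versions of $V_0$. Let $\ell=\lceil\log_2n\rceil$, $\Pi_0=P_M$, and $\Pi_b=P_{2^bM}-P_{2^{b-1}M}$ for $1\le b\le\ell$. Put $\beta_0=\beta-\tilde\beta$. For $t>0$ and $u\ge0$, let
$$D=\Pi_0+\sum_{b=1}^\ell u^{b/2}\Pi_b,\qquad F(t,u)=\langle D\Gamma\beta_0,(D\Gamma D+t)^{-1}D\Gamma\beta_0\rangle.$$
With $f=\Gamma^{1/2}\beta_0$ and $\Gamma_u=\Gamma^{1/2}D^2\Gamma^{1/2}$, we have $F(t,u)=\langle f,\Gamma_u(\Gamma_u+t)^{-1}f\rangle$. Hence
$$\Phi(t,u):=V_0-F(t,u)=t\langle f,(\Gamma_u+t)^{-1}f\rangle\ge0.\tag{8}$$

**Proposition 6.** *For $t\in[\tau,4\tau]$ and $u\in[0,1/4]$, there is an estimator $\hat F(t,u)$ such that*
$$\mathbb E[(\hat F(t,u)-F(t,u))^2\mathbf 1_{\mathcal A}]\le C\omega/n.$$

*Proof.* We condition on the first half of the sample and assume that $\mathcal A$ holds. We work in $P_{2^\ell M}\mathbb H$, extending $\tilde\Gamma$ by zero. Put
$$B=\tilde\Gamma+t,\qquad v=B^{-1/2}D\Gamma\beta_0,\qquad R=B^{-1/2}(\tilde\Gamma-D\Gamma D)B^{-1/2}.$$
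Then $F(t,u)=v^\top(I-R)^{-1}v$. Each curve of the second half gives unbiased estimates of $v$ and $R$:
$$\hat v_i=(Y_i-z_i'(\tilde\beta))B^{-1/2}Dz_i,\qquad\hat R_i=B^{-1/2}\big(\tilde\Gamma-(Dz_i)(Dz_i')^\top\big)B^{-1/2}.$$
Let $\hat F_j$ be the U-statistic of the polynomial $(v,R)\mapsto v^\top R^jv$. We define $\hat F(t,u)=\sum_{j=0}^\ell\hat F_j$.

**a) Bias term.** Write $h=h_0+h_1$ with $h_0=P_Mh$. Since $\Sigma\le\kappa(\Gamma+\tau)$, conditions (6), (7) and (A3) give
$$|\langle h_0,(\tilde\Gamma-\Gamma)h_0\rangle|\le C\eta|h_0|_{\Gamma+\tau}^2,\qquad|Dh_1|_\Gamma^2\le L\eta\tau\|h_1\|^2.$$
In particular $|h_0|_{\Gamma+\tau}^2\le2|h_0|_B^2$. Expanding $|h_0+Dh_1|_\Gamma^2$, we get
$$|\langle h,(D\Gamma D-\tilde\Gamma)h\rangle|\le C\sqrt\eta\,|h|_B^2.$$
Thus $\|R\|\le1/4$, and (8) gives $\|v\|^2\le\frac54V_0\le C$. The bias $\sum_{j>\ell}v^\top R^jv$ is therefore $O(n^{-2})$.

**b) Covariance of one observation.** Let $G=B^{-1/2}D\Sigma DB^{-1/2}$. By Lemma 1, the covariance of $(\hat v_i,\hat R_i)$ is at most $\mathbf C=C\,(G\oplus(G\otimes G))$. By a), $\|G\|\le2\kappa$. For $b\ge1$, the block $\Pi_bG\Pi_b=u^bt^{-1}\Pi_b\Sigma\Pi_b$ has norm at most $4^{-b}\kappa$ and rank at most $2^{b-1}M$. Therefore $\operatorname{tr}G\le3\kappa M$.

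**c) Variance term.** In Lemma 5, $Z=(Z_1,Z_2)$ has independent components, and $\mathbb E\|Z_1\|^4\le C(\kappa M/n)^2$. If $\Xi$ is a matrix of independent standard normal entries, Chevet's inequality and Gaussian concentration [17] give, for $q\ge1$,
$$\big(\mathbb E\|G^{1/2}\Xi G^{1/2}\|^q\big)^{1/q}\le C\big(\sqrt{\|G\|\operatorname{tr}G}+\sqrt q\,\|G\|\big).$$
For $q\le2\ell\le M$, it follows that
$$(\mathbb E\|R+Z_2\|^q)^{1/q}\le\tfrac14+C\kappa\sqrt{M/n}\le\tfrac12.$$
At any complex point, the gradients of $v^\top R^jv$ in $v$ and in $R$ have Euclidean norms at most $2\|R\|^j\|v\|$ and $j\|R\|^{j-1}\|v\|^2$. Lemma 5 now gives
$$\operatorname{Var}\hat F_j\le\frac Cn(j+1)^24^{-j}(\rho+\rho^2),\qquad\rho=\kappa V_0+\kappa^2M/n.$$
We sum the standard deviations over $j$ and integrate over $\mathcal A$ using Lemma 4. ∎

**Lemma 7.** *For each integer $d\ge1$, there are finitely many points $(t_j,u_l)\in[\tau,4\tau]\times[0,1/4]$ and weights $a_{jl}$, depending only on $d$ and $\tau$, such that $\sum|a_{jl}|\le(8e)^{6d}$ and*
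$$\Big|V_0-\sum_{j,l}a_{jl}F(t_j,u_l)\Big|\le C\tau d^{-2}+C(8e)^dn^{-\delta}.$$

*Proof.* **a) Extrapolation in $u$.** The operator $\Gamma_u$ is a polynomial in $u$. For complex $u$ with $|u|\le2$, assumption (A3) and $\delta>1$ give
$$\|\Gamma_u-\Gamma\|\le LM^{-\delta}+\sum_{b\ge1}2^bL(2^{b-1}M)^{-\delta}\le\tau/2.$$
For $t\in[\tau,4\tau]$, formula (8) thus extends $\Phi(t,\cdot)$ holomorphically to a neighborhood of this disc. On the disc,
$$|\Phi(t,u)|\le2t\langle f,(\Gamma+t)^{-1}f\rangle\le2t\|\beta_0\|^2\le C\tau.\tag{9}$$
Let $\nu$ be the spectral measure of $\Gamma$ at the vector $\beta_0$. Its mass is at most $4L^2$. Since $\|\Gamma_1-\Gamma\|\le Ln^{-\delta}$, the same resolvent expansion gives
$$\Phi(t,1)=\int\frac{tx}{t+x}\,d\nu(x)+O(n^{-\delta}).$$

Let $J=5d$ and $u_l=l/(4J)$ for $0\le l\le J$. Let $w_l$ be the values at $1$ of the Lagrange basis polynomials for these nodes. Then $\sum w_l=1$ and
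$$\sum_l|w_l|\le\sum_l\frac{(4J)^J}{l!(J-l)!}\le(8e)^J.$$
Since $(1-u_l)/(2-u_l)\le1/2$, Hermite's remainder formula on the circle $|u|=2$ and (9) give
$$\sum_lw_l\Phi(t,u_l)=\int\frac{tx}{t+x}\,d\nu(x)+O(\tau32^{-d}+n^{-\delta}).\tag{10}$$

**b) Extrapolation in $t$.** We use a Chebyshev-Markov rational function; see [2]. For $1\le j\le d$, let $s_j=\sqrt\tau(1+j/d)$ and $t_j=s_j^2$. Put $\sigma=\sum_js_j^{-1}\ge d/(2\sqrt\tau)$, and for $x>0$,
$$\vartheta(x)=2\sum_j\arctan\frac{\sqrt x}{s_j},\qquad r(x)=\frac{1-\cos\vartheta(x)}{2\sigma^2x}.$$
Then $r(0+)=1$ and $0\le xr(x)\le4\tau/d^2$. Moreover,
$$\cos\vartheta(x)=\frac{\prod_j(s_j+\mathrm i\sqrt x)^2+\prod_j(s_j-\mathrm i\sqrt x)^2}{2\prod_j(t_j+x)},$$
and the numerator is a polynomial of degree $d$ in $x$. Partial fractions give
$$r(x)=\sum_j\frac{c_jt_j}{t_j+x},\qquad c_j=\frac1{\sigma^2t_j}\prod_{j'\ne j}\frac{s_{j'}+s_j}{s_{j'}-s_j}.$$
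Hence $\sum c_j=1$, and since $\sigma^2t_j\ge1$,
$$\sum_j|c_j|\le\sum_j\frac{(4d)^{d-1}}{(j-1)!(d-j)!}\le(8e)^d.$$
Take $a_{jl}=c_jw_l$. By (10), the error to be bounded is
$$\sum_{j,l}a_{jl}\Phi(t_j,u_l)=\int xr(x)\,d\nu(x)+O\big(\tau(e/4)^d+(8e)^dn^{-\delta}\big).\qquad∎$$

*Proof of the upper bound in Theorem 3.* Let $\bar m=\min(m,n^{1/(4\delta)})$, and choose
$$M=\lceil(n\bar m^2)^{1/(2\delta+1)}\rceil,\qquad\tau=C_1M^{-\delta},\qquad d=1+\lfloor(\log Q)/40\rfloor.$$
We have $M\le2n^{1/(2\delta)}$ and $\kappa\sqrt{M/n}\le\sqrt{M/n}+2^{\delta+1/2}/C_1$. So (6) holds for a large constant $C_1$. Also $\tau\asymp n^{-1/2}Q^{2\delta/(2\delta+1)}$.

Let $\tilde\mu$ be the mean of $Y$ over the first half, truncated to $[-L,L]$. Let $\hat V_1$ be the mean over the second half of
$$2(Y-\tilde\mu)z(\tilde\beta)-z(\tilde\beta)z'(\tilde\beta).\tag{11}$$
Given the first half, $\hat V_1$ has expectation $2\langle\tilde\beta,g\rangle-|\tilde\beta|_\Gamma^2=V-V_0$ and variance at most $C/n$. Our estimator is
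$$\hat V=\hat V_1+\sum_{j,l}a_{jl}\hat F(t_j,u_l).$$
By (3), Proposition 6 and Lemma 7,
$$\big(\mathbb E(\hat S-S)^2\big)^{1/2}\le C\tau d^{-2}+C(8e)^{6d}n^{-1/2}+e^{-M/2}.$$
Since $(8e)^{6d}\le CQ^{1/2}$ and $2\delta/(2\delta+1)>1/2$, the first term dominates up to a constant. ∎

### 2.4 Optimality

We now prove the lower bound in Theorem 3. If $m>n^{1/(4\delta)}$, it follows from Theorem 2. Otherwise, put
$$M=\lceil(nm^2)^{1/(2\delta+1)}\rceil,\qquad\Lambda=\eta M^{-\delta},\qquad d=2+\lceil\log Q\rceil,$$
where $\eta\le1/192$ is a new small constant. Then
$$nm^2\Lambda^2\le\eta^2M,\qquad M\le2n^{1/(2\delta)},\qquad\sqrt M/m\le2Q,\qquad d\le C\log M.\tag{12}$$
We must show that $\mathcal R(n,m)\ge c\Lambda/d^2$. The covariance will link $d$ hidden directions in a chain, and $V$ will depend on the relative sign with which $Y$ is attached to its two ends.

**a) A family of models.** Fix $\psi\in C_c^\infty((0,1))$ with $\int\psi^2=1$. Put
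$$\psi^c(t)=\psi(t)\cos\Big(2\pi\int_0^t\psi^2\Big),\qquad\psi^s(t)=\psi(t)\sin\Big(2\pi\int_0^t\psi^2\Big).$$
The three functions are orthogonal, $\|\psi^c\|^2=\|\psi^s\|^2=1/2$, and $(\psi^c)^2+(\psi^s)^2=\psi^2$. For $l\le M$, let $\psi_l(t)=\sqrt M\psi(Mt-l+1)$, and define $\psi_l^c,\psi_l^s$ likewise. We identify the span of the $\psi_l$ with $\mathbb R^M$.

Let $J$ be the $d\times d$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Then $0<J\le4I$. For $s\in\{-1,1\}$, put $a_s=(1,0,\dots,0,s)^\top$. The entries of $J^{-1}a_s$ are $(d+1-j+sj)/(d+1)$, so
$$\|J^{-1}a_s\|\le\sqrt d,\qquad a_s^\top J^{-1}a_s=\frac{2(d+s)}{d+1}.$$

Let $r=\log^2M$. Let $\Omega$ be the set of $M\times d$ matrices whose singular values lie in $[1/2,2]$ and whose rows have squared norm at most $r/M$. For $U\in\Omega$, put $A=UJU^\top$. Then $\|A\|\le16$ and $A_{ll}\le4r/M$. Define
$$\Gamma=\Lambda\sum_{l,l'}A_{ll'}\,\psi_l\otimes\psi_{l'}+\Lambda\sum_l\Big(\frac{4r}M-A_{ll}\Big)(\psi_l^c\otimes\psi_l^c+\psi_l^s\otimes\psi_l^s),$$
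$$\beta=d^{-1/2}U(U^\top U)^{-1}J^{-1}a_s.$$
The second sum makes the variance function $\Gamma(t,t)=(4\Lambda r/M)\sum_l\psi_l(t)^2$ independent of $U$. We have $\|\beta\|\le2$ and
$$g=\Lambda d^{-1/2}Ua_s,\qquad V=\frac{2\Lambda(d+s)}{d(d+1)}.\tag{13}$$

Take $X\sim\mathcal N(0,\Gamma)$ and $Y=\langle\beta,X\rangle+\varepsilon$, with an independent $\varepsilon\sim\mathcal N(0,1-V)$. Then $S=V$. The kernel $\Gamma$ and the function $g$ are bounded by $C\Lambda r$, and (A1) and (A2) hold.

To check (A3), fix an even integer $q\ge\delta$. Every $h$ in the span of the $3M$ bumps vanishes near $0$ and $1$, and satisfies $\|h^{(q)}\|\le CM^q\|h\|$. Hence $\|(I-P_N)h\|\le C(M/N)^q\|h\|$, and
$$\|(I-P_N)\Gamma(I-P_N)\|\le C\Lambda\min\{1,(M/N)^{2q}\}\le C\eta N^{-\delta}.$$
So all these laws belong to $\mathcal P$.

**b) Comparison with a Gaussian shift.** Let $\theta=(\sqrt m\,g,\ m\Lambda A)$. It belongs to the Euclidean space formed by $\mathbb R^M$ and the symmetric matrices with norm $\|\cdot\|_2$. Let $Z$ be a standard Gaussian vector of this space. The next lemma is an approximate form of the "less noisy" comparison of channels used in [13].

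**Lemma 8.** *Uniformly over priors on $(s,U)$ and over $m\le n^{1/(4\delta)}$, as $n\to\infty$,*
$$\mathbb E\operatorname{Var}(s\,|\,O_1,\dots,O_n)\ge\mathbb E\operatorname{Var}(s\,|\,2\sqrt n\,\theta+Z)-o(1).$$

*Proof.* Given the times $T$ of one curve, $(Y,W)$ has law $\mathcal N(0,I+\Delta)$, where $\Delta_{00}=0$, $\Delta_{0j}=g(T_j)$ and $\Delta_{jj'}=\Gamma(T_j,T_{j'})$. Thus $\|\Delta\|_2\le\alpha:=Cm\Lambda r$. By (12) and $\delta>1$,
$$n\alpha^4\le CM^2r^4/n\to0.$$
Also $\|\theta\|\le Cm\Lambda\sqrt d\le1/2$.

Write $\mathcal L_\Delta=1+q_\Delta+\varrho_\Delta$, where $q_\Delta(x)=(x^\top\Delta x-\operatorname{tr}\Delta)/2$. In $\mathbb L^2(\gamma)$, the remainder $\varrho_\Delta$ is orthogonal to all polynomials of degree at most two. By (5) and the moments of Gaussian quadratic forms,
$$\int q_\Delta^2\,d\gamma=\tfrac12\|\Delta\|_2^2,\qquad\int q_\Delta^4\,d\gamma\le C\alpha^4,\qquad\int\varrho_\Delta^2\,d\gamma\le C\alpha^4.$$

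Fix any law $\pi$ of $(s,U)$. Put $b_0=\mathbb E_\pi\mathcal L_\Delta$ and $b_1=\operatorname{Cov}_\pi(s,\mathcal L_\Delta)$, so that $|b_1|\le2b_0$. Observing one curve reduces the expected conditional variance of $s$ by
$$\mathbb E_T\int\frac{b_1^2}{b_0}\,d\gamma\le2\,\mathbb E_T\int b_1^2\,d\gamma+2\,\mathbb E_T\,\gamma(b_0<1/2).$$
Markov's inequality, applied to $\mathbb E_\pi q_\Delta$ with exponent four and to $\mathbb E_\pi\varrho_\Delta$ with exponent two, gives $\gamma(b_0<1/2)\le C\alpha^4$. Orthogonality gives
$$2\int b_1^2\,d\gamma\le\|\operatorname{Cov}_\pi(s,\Delta)\|_2^2+C\alpha^4.$$
The diagonal of $\Delta$ does not depend on $(s,U)$. Therefore
$$\mathbb E_T\|\operatorname{Cov}_\pi(s,\Delta)\|_2^2=2m\|\operatorname{Cov}_\pi(s,g)\|^2+m(m-1)\|\operatorname{Cov}_\pi(s,\Gamma)\|_2^2\le2\|\operatorname{Cov}_\pi(s,\theta)\|^2.$$
The reduction is thus at most $2\|\operatorname{Cov}_\pi(s,\theta)\|^2+C\alpha^4$.

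Suppose that we observe $2\theta+Z$ instead. Linear regression of $s$ on its component along $\operatorname{Cov}_\pi(s,\theta)$ reduces the variance by at least
$$\frac{4\|\operatorname{Cov}_\pi(s,\theta)\|^2}{1+4\sup\|\theta\|^2}\ge2\|\operatorname{Cov}_\pi(s,\theta)\|^2.$$
Now replace the $O_i$ one at a time by observations $2\theta+Z_i$ with independent noises. At each step, take for $\pi$ the posterior given the other $n-1$ observations. Each replacement increases the expected conditional variance by at most $C\alpha^4$. Finally, the $n$ Gaussian observations are equivalent to $2\sqrt n\,\theta+Z$ by sufficiency. ∎

**c) A prior with a Gaussian posterior.** The Gaussian observation consists of
$$y=hUa_s+Z_1,\qquad\mathbf Y=bA+Z_2,$$
where $h=2\Lambda\sqrt{nm/d}$ and $b=2\sqrt n\,m\Lambda\le2\eta\sqrt M$. Let $s$ be uniform. Independently, let $U$ have density proportional to
$$\mathbf 1_\Omega(U)\exp\Big(-\frac M2\|U\|_2^2+\frac{b^2}2\|UJU^\top\|_2^2\Big).$$
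This defines a probability law, since $\Omega$ is compact and, as shown below, has positive volume. The quartic term cancels that of the likelihood of $\mathbf Y$. Hence the posterior density of $U$ given $(\mathbf Y,s)$ is proportional to
$$\mathbf 1_\Omega(U)\exp\Big(-\frac M2\langle U,(I-\mathcal T)U\rangle\Big),\qquad\mathcal TU=\frac{2b}M\mathbf YUJ.$$

With probability $1-o(1)$, we have $\|Z_2\|\le2\sqrt M$, and so $\|\mathbf Y\|\le3\sqrt M$. Fix such a $\mathbf Y$. Then $\|2b\mathbf Y/M\|\le1/16$ and $\|\mathcal T\|\le1/4$. The posterior is the Gaussian law
$$\nu_{\mathbf Y}=\mathcal N\big(0,M^{-1}(I-\mathcal T)^{-1}\big)$$
conditioned on $\Omega$.

We check that $\nu_{\mathbf Y}(\Omega)=1-o(1)$, uniformly in such $\mathbf Y$. The eigenvalues of the covariance lie between $4/(5M)$ and $4/(3M)$. For a unit vector $x\in\mathbb R^d$, Gaussian concentration therefore gives $0.8\le\|Ux\|\le1.3$ with probability at least $1-2e^{-cM}$. A union bound over a $1/10$-net of at most $21^d$ points gives the condition on the singular values. The condition on the rows fails with probability at most
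$$M\,\mathbb P(\chi_d^2>3r/4)\le M2^{d/2}e^{-3r/16}=o(1).$$
We may thus remove the conditioning on $\Omega$ at a cost $o(1)$ in total variation.

**d) The sign cannot be recovered.** Under $\nu_{\mathbf Y}$, the vector $y$ is centered Gaussian with covariance
$$C_s=I+\frac{h^2}M\sum_{j\ge0}(a_s^\top J^ja_s)\Big(\frac{2b}M\mathbf Y\Big)^j\ \ge I.$$
The coefficients for $s=1$ and $s=-1$ differ by $4(J^j)_{1d}$. Since $J$ is tridiagonal, this vanishes for $j<d-1$. Its absolute value is always at most $4^{j+1}$. By (12),
$$\|C_1-C_{-1}\|_2\le C\frac{h^2}{\sqrt M}4^{-d}\le C\eta^2\frac{\sqrt M}m4^{-d}\le C\eta^2.$$
For small $\eta$, the formula for the Gaussian Kullback-Leibler divergence and Pinsker's inequality bound the total variation distance between $\mathcal N(0,C_1)$ and $\mathcal N(0,C_{-1})$ by $1/10$.

The law of $\mathbf Y$ does not depend on $s$. Hence, for large $n$, the two laws of $(y,\mathbf Y)$ are at total variation distance at most $1/4$. This distance equals $\mathbb E|\mathbb E(s|y,\mathbf Y)|$, so $\mathbb E\operatorname{Var}(s|y,\mathbf Y)\ge3/4$. Lemma 8 gives $\mathbb E\operatorname{Var}(s|O_1,\dots,O_n)\ge1/2$. By (13), every estimator of $S$ has Bayes quadratic risk at least
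$$\frac12\Big(\frac{2\Lambda}{d(d+1)}\Big)^2.$$
This completes the proof of Theorem 3. ∎

**Remark 2.1.**

1. The condition $m\ge2$ is necessary. For small fixed $c$, consider the Gaussian models with $\operatorname{Var}Y=1$, $g=c\psi/2$ and
$$\Gamma=a\,\psi\otimes\psi+(c-a)(\psi^c\otimes\psi^c+\psi^s\otimes\psi^s),\qquad a\in[c/2,c].$$
When $m=1$ they all give the same law to the data, whereas $S=c^2/(4a)$.
2. The randomness of the times matters. A fixed grid of $m$ points, common to all curves, leaves a gap of length at least $1/(m+1)$. A Gaussian input supported on one normalized bump in this gap, with variance $cm^{-\delta}$, satisfies (A3) and is never seen. The risk is then at least of order $m^{-\delta}$. The parametric rate thus requires $m\gtrsim n^{1/(2\delta)}$, the square of our threshold.

## 3 Multiple functional linear regression model

### 3.1 Central limit theorem

Let $p$ be fixed. Suppose that each pair $(X^k,Y)$ has its law in $\mathcal P$ and that each input is observed as in (2). Theorems 2 and 3 then give the rates for the vector $\mathbf S=(S^1,\dots,S^p)$, with constants depending also on $p$. The upper bounds apply coordinatewise. For the lower bounds, take $X^2,\dots,X^p$ independent of $(X^1,Y)$.

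The inputs may be dependent. In that case $\beta^k$ denotes the slope of $\mathbb E(Y|X^k)$, and (A1) requires this marginal regression to be linear with a slope in $\mathbb L^2$.

**Theorem 9.** *Fix a law of $(X^1,\dots,X^p,Y)$ such that each pair $(X^k,Y)$ satisfies (A1)–(A3). Assume that $m/n^{1/(4\delta)}\to\infty$. There is an estimator $\hat{\mathbf S}$, using only the data, $\delta$ and $L$, such that*
$$\sqrt n(\hat{\mathbf S}-\mathbf S)\xrightarrow{\mathcal L}\mathcal N_p\big(0,(\operatorname{Cov}(\Psi^k,\Psi^l))_{k,l}\big),$$
*where, with $f^k=\langle\beta^k,X^k\rangle$,*
$$\Psi^k=\frac{2(Y-\mu)f^k-(f^k)^2-S^k(Y-\mu)^2}{\operatorname{Var}Y}.$$

*Proof.* We drop the index $k$. Take $M=\lceil a_nn^{1/(2\delta)}\rceil$ and $\tau=M^{-\delta}/\eta$, with $\eta$ as in (6). Let $a_n\to\infty$ so slowly that $M/n\to0$ and $a_n^{\delta+1/2}n^{1/(4\delta)}/m\to0$. Then (6) holds for large $n$, $\omega\to0$ and $\sqrt n\,\tau\to0$.

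We use $\hat V=\hat V_1+\hat F(\tau,0)$. By Proposition 6 and (9),
$$\hat F(\tau,0)=V_0+o_{\mathbb P}(n^{-1/2}).$$
Condition on the first half of the sample. By (4) and (A2), the variable $\mathbb E[(z(\tilde\beta)-f)^2|X,Y]$ has $\mathbb L^2$ norm at most $C(V_0+1/m)$, which tends to zero in probability. The same holds for $z'$, and $\tilde\mu\to\mu$ in probability. Since $z$ and $z'$ are independent given $(X,Y)$, Cauchy-Schwarz shows that the conditional $\mathbb L^2$ distance between (11) and $2(Y-\mu)f-f^2$ tends to zero in probability.

These two variables have conditional means $V-V_0$ and $V$. Therefore $\hat V-V$ equals the mean over the second half of $2(Y-\mu)f-f^2-V$, up to $o_{\mathbb P}(n^{-1/2})$. Exchange the two halves and average the two estimators. The resulting estimator satisfies
$$\hat V-V=\frac1n\sum_{i=1}^n\big(2(Y_i-\mu)f_i-f_i^2-V\big)+o_{\mathbb P}(n^{-1/2}).$$
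The delta method gives $\hat V/\hat\sigma^2-S=n^{-1}\sum_i\Psi_i+o_{\mathbb P}(n^{-1/2})$. We take these ratios as the coordinates of $\hat{\mathbf S}$ and apply the central limit theorem in $\mathbb R^p$. ∎

### 3.2 Comparison with estimators based on complete curves

The variable $\Psi^k$ is the efficient influence function of $S^k$ in the nonparametric model with fully observed inputs [8, 10]. Under the assumptions of Theorem 9, discretization and measurement noise therefore have no first order cost relative to that bound.

If $(X^k,Y)$ is centered Gaussian, a direct computation gives $\operatorname{Var}\Psi^k=4S^k(1-S^k)^2$. For the estimator of [9], which uses the complete curves and their covariance, Theorem 3 of that paper gives the variance $4S^k-2(S^k)^2$. This is larger by $2(S^k)^2(3-2S^k)$, which is positive whenever $S^k>0$. The efficiency property stated in [9] should thus be read in the larger model where $\Gamma$ is a fixed weight operator, not tied to the law of the sample.

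## 4 Conclusion

Under (A1)–(A3) and uniform random sampling, the parametric rate for Sobol indices requires neither complete curves nor a known input distribution. It holds exactly when the number of noisy measurements per curve is at least of order $n^{1/(4\delta)}$. Below this threshold, and for $m\ge2$, not knowing the distribution multiplies the minimax error by a factor of order
$$Q^{4\delta^2/((2\delta+1)(4\delta+1))}(1+\log Q)^{-2}.$$

Our estimators use $\delta$ and $L$, and we make no claim about their computational cost. The least favorable covariances in Theorem 3 have finite rank. The rates may differ if one also imposes a lower bound on $\Gamma$ or smoothness of the slopes, and we have not treated those classes.

## References

[1] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, I. *Comm. Pure Appl. Math.*, 14, 1961.

[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

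[3] C. Butucea and K. Meziani. Quadratic functional estimation in inverse problems. *Stat. Methodol.*, 8, 2011.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[5] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39, 2011.

[6] J. Depersin. Robust subgaussian estimation with VC-dimension. *Ann. Inst. Henri Poincaré Probab. Stat.*, 60, 2024.

[7] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] K. Doksum and A. Samarov. Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.*, 23, 1995.

[9] J.-C. Fort, T. Klein, A. Lagnoux and B. Laurent. Estimation of the Sobol indices in a linear functional multidimensional model. *J. Statist. Plann. Inference*, 143:1590–1605, 2013.

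[10] T. Klein, A. Lagnoux, P. Rochet and T. M. N. Nguyen. Asymptotic efficiency for Sobol' and Cramér-von Mises indices under two designs of experiments. arXiv:2407.15468, 2024.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[13] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2, 2020.

[14] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

[15] I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. *Math. Modeling Comput. Experiment*, 1:407–414, 1993.

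[16] S. Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[20] S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

[21] F. Yao, H.-G. Müller and J.-L. Wang. Functional linear regression analysis for longitudinal data. *Ann. Statist.*, 33, 2005.

[22] H. Zhou, F. Yao and H. Zhang. Functional linear regression for discretely observed data: from ideal to reality. *Biometrika*, 110, 2023.
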